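# Representative Sets of Compliers: Minimax Rates and Efficient Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compliers are never observed in an instrumental variable study, but one can try to mark a subset of the sample to stand in for them. We ask how well a single such subset can reproduce the number of compliers and each of their bounded covariate characteristics. Suppose the treatment regressions are $s$-smooth in $d$ covariates, and the compliance score is within $t$ of zero or one with probability $O(t^\alpha)$. We show that the minimax rate is
$$n^{-1/2}+n^{-s/d}+n^{-s(1+\alpha)/(2s+d)},$$
up to constants, except for a logarithmic gap when $\alpha=2s/d\le1$. The rate is attained by a rule modelled on the ballot theorem, which shrinks a smoothing window until the estimate approaches the boundary of the unit interval. When $s>d/2$ and $\alpha>d/(2s)$, we construct one subset whose plain averages are efficient for every bounded characteristic. Smoothness of the distribution alone is not enough: every method with nonnegative weights fails to be root-$n$ consistent for some characteristic in some infinitely smooth randomized experiment. These results address a conjecture of Kennedy, Balakrishnan and G'Sell.

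## 1. Introduction

Under monotonicity, instrumental variable (IV) methods identify effects among compliers, the subjects whose treatment follows the instrument [12]. Interpreting such an effect requires some idea of who these subjects are, and so IV analyses often report complier characteristics.

The standard tool is the weighting scheme of Abadie [1], for which Singh and Sun [18] give a doubly robust version. These methods can attain root-$n$ rates. However, some of their weights are negative, so the weighted sample does not describe any actual group of people. Abadie, Angrist and Imbens [2] replace the weights with a nonnegative conditional expectation for the specific purpose of quantile regression.

Kennedy, Balakrishnan and G'Sell [15], henceforth KBG, proposed labelling subjects as predicted compliers and then computing ordinary statistics among them. They call a rule *strength-calibrated* if it selects the right fraction of subjects, and *distribution-matched* if the selected subjects have the right covariate distribution. They show that the only covariate-based rule with both properties selects each subject with probability equal to the compliance score $\gamma$. For the plug-in version of this rule, their Theorem 3 bounds the error for any bounded characteristic by $O_P(n^{-1/2}+\|\hat\gamma-\gamma\|)$. They conjecture that strong smoothness, together with undersmoothing, might give full efficiency.

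This leaves open how representative a set of predicted compliers can be made, by any method, when the set is chosen before the characteristic of interest. We answer that question here.

### 1.1 Motivating Example

KBG observed that the error of their stochastic rule, $\mathcal E_s=2E\{\gamma(1-\gamma)\}$, equals the limiting error of the nearest neighbour classifier [6]. That classifier would be asymptotically calibrated and matched with no tuning. It cannot be used, because the neighbour's compliance status is unknown.

There is nonetheless a substitute. Suppose the instrument $Z$ is a fair coin. Abadie's weight $\kappa$ is then $+1$ if the treatment $A$ equals $Z$ and $-1$ otherwise, and $E(\kappa\mid X)=\gamma(X)$. Order the sample by distance from $x$, count the weights as votes, and predict a complier if the positive votes lead throughout the count:
$$\hat h_{\rm bal}(x)=1\{\kappa_{(1)}+\dots+\kappa_{(k)}>0\text{ for all }k\le n\}.$$

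**Proposition 1.** *Suppose the IV assumptions of Section 2 hold, $P(Z=1\mid X)=1/2$, and $X$ has a density on $\mathbb R^d$. Then $P\{\hat h_{\rm bal}(x)=1\}\to\gamma(x)$ for $P$-almost every $x$. In particular, for a new subject the rule is asymptotically strength-calibrated and distribution-matched, and its error tends to $\mathcal E_s$.*

The ballot rule never estimates $\gamma(x)$ consistently. It only produces a label with nearly the right mean, and this is what a representative set requires. The example also suggests where the difficulty lies. A close count can remain unsettled for about $\gamma(x)^{-2}$ votes, so small scores force the rule to consult distant subjects. Thus nearly deterministic compliance, which makes an instrument sharp in the sense of KBG, can make matching harder.

### 1.2 Outline & Contributions

Section 2 defines the problem. In Section 3 we extend the ballot idea to arbitrary smoothness and unknown instrument propensity scores. The resulting rate is polynomially faster than the plug-in bound of KBG for every $\alpha>0$. In Section 4 we give matching lower bounds, along with a counterexample in which the compliance score is infinitely differentiable. In Section 5 we construct an efficient subset. All proofs are in the Appendix.

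Several of our tools have a history. Turning coins into a new coin with a prescribed mean is the Bernoulli factory problem [14, 17]. Łatuszyński et al. [16] approach it through reverse-time martingales, and Jacob and Thiery [13] study when nonnegative unbiased estimators exist. Those papers assume an unlimited identically distributed input. Our inputs are finite in number, increasingly biased with distance, and shared between subjects.

Related questions arise in the local removal of negative Monte Carlo weights [3], in lower bounds for the bias–variance trade-off [7], and in the plug-in property of Bickel and Ritov [5], who ask one estimator to serve many functionals. The exponent $s(1+\alpha)/(2s+d)$ also appears in the excess risk bounds of Audibert and Tsybakov [4], where the margin is at $1/2$. We are not aware of earlier minimax results for the selection problem studied here.

## 2. Notation & Setup

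We observe $n$ independent copies of $(X,Z,A,Y)\sim P$, where the instrument $Z$ and treatment $A$ are binary. The outcome $Y$ plays no role. Let $C$ be the latent complier indicator, and write
$$\pi_z(x)=P(Z=z\mid X=x),\qquad \lambda_z(x)=P(A=1\mid X=x,Z=z),\qquad \gamma=\lambda_1-\lambda_0 .$$
We maintain the usual IV assumptions of consistency, positivity, unconfoundedness, exclusion and monotonicity. They give $P(C=1\mid X)=\gamma(X)$, and the strength is $\mu=E\gamma$. Put $m(t)=\min(t,1-t)$ and $g(x)=m\{\gamma(x)\}$.

The model $\mathcal P(s,\alpha)$, for $s>0$ and $\alpha\ge0$, is defined by three further conditions.

**Assumption 1 (Boundedness).** $X$ has a density on $[0,1]^d$ with values in $[\epsilon,1/\epsilon]$. Also $\pi_0,\pi_1\ge\epsilon$ and $\mu\ge\epsilon$.

**Assumption 2 (Smoothness).** The derivatives of $\lambda_0,\lambda_1$ up to order $\lceil s\rceil-1$ are bounded by $L$. Those of the highest order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$.

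**Assumption 3 (Endpoint Margin).** $P\{g(X)\le t\}\le Mt^\alpha$ for all $t>0$.

No smoothness is required of $\pi_z$ or of the covariate density. Assumption 3 is vacuous when $\alpha=0$ and $M\ge1$. Since $g$ is the pointwise Bayes error for predicting $C$, the assumption limits how often covariates nearly determine compliance. It differs from the margin condition of KBG, which concerns a quantile of $\gamma$.

A *selection rule* produces labels $\hat h_1,\dots,\hat h_n\in\{0,1\}$ from the whole sample and independent randomization. Write $P_n(f\hat h)=n^{-1}\sum_if(X_i)\hat h_i$. Strength calibration and distribution matching together say that $E(fh)=E(fC)$ for all bounded $f$. We therefore use the risk
$$R(\hat h,P)=\sup_{\|f\|_\infty\le1}E\,\big|P_n(f\hat h)-E\{f(X)C\}\big| .$$
The supremum is outside the expectation. Thus $f$ is any fixed measurable function, but it is not known to the rule.

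Let $\theta(f)=E\{f(X)\mid C=1\}$, and let $\hat\theta(f)$ be the average of $f$ over the selected subjects (over all subjects if none is selected). The identity $\mu(\hat\theta-\theta)=\{P_n(f\hat h)-E(fC)\}-\hat\theta\,(P_n\hat h-\mu)$ gives
$$\sup_{\|f\|_\infty\le1}E|\hat\theta(f)-\theta(f)|\le 2R(\hat h,P)/\mu. \tag{2.1}$$

We write $r_n=n^{-s/(2s+d)}$ for the usual rate of estimating $\gamma$, and $\mathcal D=\{(X_i,Z_i)\}_{i\le n}$ for the design. Constants in $\lesssim$, and the generic constant $c>0$, depend only on $(d,s,\alpha,\epsilon,L,M)$. Throughout, $n$ is sufficiently large.

## 3. Selecting Representative Sets

Truncating an undersmoothed estimate of $\gamma$ to $[0,1]$ reintroduces the bias that undersmoothing was meant to remove. We avoid this by using the fact that running means of identically distributed variables form a martingale when read backwards. We start with a wide window, discard the most distant information one piece at a time, and stop before the mean leaves $[0,1]$.

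### 3.1 Proposed Rule

Let $\ell_0<\dots<\ell_J$ be consecutive powers of two, with $\ell_0\in[n^{-1/d},2n^{-1/d})$ and $\ell_J\in[r_n^{1/s},2r_n^{1/s})$. Put $k_j=n\ell_j^d$.

Let $q$ be the dimension of the space of polynomials of degree less than $s$. Fix disjoint closed cubes $D_1,\dots,D_q\subset(0,1)^d$ such that interpolation by these polynomials is uniquely solvable whenever one node is taken from each cube. Small cubes around any unisolvent set have this property. By compactness, the sum of the absolute values of the Lagrange polynomials is at most some $\Lambda<\infty$ on $[-1,2]^d$, uniformly in the nodes. Put $B=4\Lambda$.

For each subject $i$, using separate randomization, carry out the following steps.

**Step 1 (Blocks).** Let $Q_j$ be the dyadic cube of side $\ell_j$ containing $X_i$. For $1\le j\le J$, choose by a fixed convention a dyadic child of $Q_j$ other than $Q_{j-1}$, and rescale $D_1,\dots,D_q$ into it. Call the images the *sites* of level $j$. A *block* consists of one observation from each of these sites in each arm $Z=0,1$. Taking observations in index order, form as many disjoint blocks as possible, up to a maximum of $\lfloor k_j\rfloor$. Sites of different levels are disjoint, and none contains $X_i$.

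**Step 2 (Coins).** For each block, interpolate $A$ in each arm and evaluate the two polynomials at $X_i$. Let $V$ be the arm-one value minus the arm-zero value, so that $|V|\le B/2$. Draw a coin $T\in\{-B,B\}$ with mean $V$. List the coins as $T_1,\dots,T_K$ in increasing order of level, and let $K_j$ be the number with level at most $j$.

Given $\mathcal D$, these coins are independent, with success probabilities in $[1/4,3/4]$. By Taylor's theorem, a coin of level $j$ has mean $\gamma(X_i)+O(\ell_j^s)$. Since $K_j\le2k_j$ and $\ell_j^s\lesssim k_j^{-1/2}$, there is a constant $c_0=c_0(d,s,L)$ such that
$$b_k:=\max_{l\le k}|E(T_l\mid\mathcal D)-\gamma(X_i)|\le c_0k^{-1/2},\qquad k\le K. \tag{3.1}$$

**Step 3 (Backward stopping).** Put $\bar T_k=k^{-1}\sum_{l\le k}T_l$ and $t_0=1+c_0+6B$. Define
$$\tau=\max\{k\le K:\ m(\bar T_k)\le t_0/\sqrt k\},\qquad w_i=\min\{1,\max(0,\bar T_\tau)\}. \tag{3.2}$$
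The index $k=1$ always qualifies. If $K=0$, set $\tau=w_i=0$. Finally, draw $\hat h_i\sim\text{Bernoulli}(w_i)$.

The rule depends on $(d,s,L)$ only. In particular it does not use $\alpha$.

### 3.2 Risk & Classification Error

Define
$$\beta_n=\begin{cases}n^{-s/d}+r_n^{1+\alpha},&\alpha\ne2s/d,\\ n^{-s/d}\log n,&\alpha=2s/d.\end{cases}$$

**Theorem 1.** *Uniformly over $P\in\mathcal P(s,\alpha)$ and $i\le n$, the proposed rule satisfies*
$$R(\hat h,P)\lesssim n^{-1/2}+\beta_n,\qquad |P(\hat h_i\ne C_i)-\mathcal E_s|\lesssim\beta_n .$$

The corresponding bounds of KBG (their Theorems 2 and 3) are first order in $\|\hat\gamma-\gamma\|$, and so are of order $r_n$ in this model. Theorem 1 improves on both whenever $\alpha>0$.

The two parts of $\beta_n$ come from different subjects. For those with intermediate scores, the rule typically stops with a bounded number of coins. The bias $n^{-s/d}$ then reflects the spacing of the sample. For the fraction $O(r_n^\alpha)$ of subjects with $g\lesssim r_n$, it stops near the widest window, where the bias is $O(r_n)$.

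## 4. Limits on Representativeness

### 4.1 Minimax Lower Bounds

The next result shows that both sources of bias are unavoidable.

**Theorem 2.** *Let $\epsilon$ be sufficiently small and $L,M$ sufficiently large, in terms of $(d,s,\alpha)$.*

1. *Every selection rule satisfies*
$$\sup_{P\in\mathcal P(s,\alpha)}R(\hat h,P)\gtrsim n^{-1/2}+n^{-s/d}+r_n^{1+\alpha}.$$
2. *If $\alpha<d/(2s)$, then every estimator $\hat\nu$ whose values are probability measures on $[0,1]^d$ satisfies*
$$\sup_{P\in\mathcal P(s,\alpha)}\ \sup_{F\text{ Borel}}E\big|\hat\nu(F)-P(X\in F\mid C=1)\big|\gtrsim r_n^{1+\alpha}.$$

*Both statements remain true when it is known that $X$ is uniform, $\pi_1=1/2$ and $\lambda_0=1/4$.*

Together, Theorems 1 and 2 give the following rates.

| Regime | Minimax risk |
|---|---|
| $\alpha<\min\{2s/d,\ d/(2s)\}$ | $n^{-s(1+\alpha)/(2s+d)}$ |
| $s<d/2$ and $\alpha>2s/d$ | $n^{-s/d}$ |
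| $s\ge d/2$ and $\alpha\ge d/(2s)$, with $(s,\alpha)\neq(d/2,1)$ | $n^{-1/2}$ |
| $\alpha=2s/d\le1$ | between $n^{-s/d}$ and $n^{-s/d}\log n$ |

In the experiments used for Theorem 2, the signed estimator $P_n(f\kappa)$ is unbiased for $E(fC)$ and has variance at most $1/n$. The slower rates are therefore entirely due to requiring a subset. Part 2 shows that in the first regime the same loss is incurred by arbitrary nonnegative weights, and even by synthetic samples. It also shows that the rate $r_n$ obtained by KBG cannot be improved without a condition such as Assumption 3.

### 4.2 Infinitely Smooth Scores

A minimax bound lets the difficult distribution change with $n$, so it does not rule out efficiency at each fixed smooth distribution. The following result does.

**Theorem 3.** *Let $\hat\nu_n$ be any sequence of estimators whose values are probability measures on $[0,1]^d$. There exist a Borel set $F$ and a distribution with $X$ uniform, $\pi_1=1/2$, $\lambda_0=1/4$, $\mu>0$ and $\gamma\in C^\infty$, such that*
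$$\limsup_{n\to\infty}P\Big\{\big|\hat\nu_n(F)-P(X\in F\mid C=1)\big|>\frac{\log n}{\sqrt n}\Big\}>0 .$$

Theorem 3 applies to the estimator of KBG with any choice of $\hat\gamma$, including versions that swap samples and average. For general bounded characteristics, their conjecture thus fails if it is based on smoothness of the distribution alone.

## 5. Efficient Selection

There is a second obstacle to efficiency. If labels are drawn independently from a consistent $\hat\gamma$, then the conditional central limit theorem shows that the draws add $E\{(f-\theta)^2\gamma(1-\gamma)\}/\mu^2$ to the asymptotic variance of $\hat\theta(f)$. Both obstacles can be removed throughout the interior of the root-$n$ regime.

Suppose $s>d/2$, and modify the rule as follows.

**Step 1 (Pilot).** Give the first $n_0=\lfloor n^{1/3}\rfloor$ subjects the label zero. Use them to form a histogram estimate $\tilde\gamma$, by differencing arm means on cubes of side $\asymp n_0^{-1/(2d)}$. Put $G=\{x:m(\tilde\gamma(x))>2/\log n\}$. The remaining steps use only the other subjects.

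**Step 2 (Probabilities).** Take a grid of cubes of side $\ell\asymp n^{-\eta}$, where $1/(2s)<\eta<1/d$. In each cube and arm, let $\hat\lambda_z$ be the least squares fit to $A$ among polynomials of degree less than $s$. If $X_i\in G$, let $w_i$ be $\hat\lambda_1(X_i)-\hat\lambda_0(X_i)$ truncated to $[0,1]$. Otherwise compute $w_i$ from (3.2).

**Step 3 (Rounding).** Apply the pivotal method [8, 11] within each grid cube. While a cube contains two fractional values $(w_i,w_{i'})$, replace them by $(w_i+\xi,w_{i'}-\xi)$. Here $\xi$ has mean zero and takes the two extreme values that keep the pair in $[0,1]^2$. Round any last fractional value by an independent Bernoulli draw. The results are the labels $\hat h_i$.

Let $\phi=\gamma(X)+(2Z-1)\{A-\lambda_Z(X)\}/\pi_Z(X)$ be the uncentered efficient influence function for $\mu$.

**Theorem 4.** *Let $s>d/2$ and $\alpha>d/(2s)$. For every $P\in\mathcal P(s,\alpha)$ and every bounded measurable $f$, the modified rule satisfies*
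$$P_n(f\hat h)=P_n(f\phi)+o_P(n^{-1/2}).$$
*Consequently*
$$\sqrt n\{\hat\theta(f)-\theta(f)\}\rightsquigarrow N\big(0,\ \operatorname{var}[\{f-\theta(f)\}\phi]/\mu^2\big).$$

This is the limit of the efficient doubly robust estimator [10, 18]. Here it is attained by unweighted averages over one subset, built without knowledge of $f$ and without estimating $\pi_z$. By Theorem 2, uniform root-$n$ risk is impossible if either inequality in the hypothesis is strictly reversed. Standard errors should be based on the displayed variance, since the selected subjects are not an independent sample of compliers.

## 6. Discussion

We have determined how well a set of predicted compliers can stand in for the true ones. The answer depends on smoothness and on how often compliance is nearly certain given covariates. In the regime of Theorem 4, one column of labels can be released with a data set and used for any bounded covariate characteristic, with no first-order loss. When $\alpha<d/(2s)$, root-$n$ accuracy for all such characteristics requires negative weights.

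Our results have some limitations. We have not closed the logarithmic gap on the segment $\alpha=2s/d\le1$, or settled efficiency on the boundary of the root-$n$ regime. The rule of Section 3 adapts to $\alpha$ but not to $s$, and its constants were chosen for the proofs rather than for finite-sample performance. Finally, our lower bounds use two-sided noncompliance. If $\lambda_0=0$ and $\pi_1$ is known, then $AZ/\pi_1$ is a nonnegative unbiased weight, so part 2 of Theorem 2 does not extend to that submodel.

## Appendix A. Proof of Proposition 1 & Technical Lemmas

**Proof of Proposition 1.** Let $x$ be a Lebesgue point of $\gamma$ with respect to the law of $X$, lying in its support. Almost every point qualifies. Condition on the distance to the $(k+1)$th neighbour, taken to be infinite if $k=n$. The $k$ nearest observations, in random order, are then independent draws from $P$ restricted to the corresponding ball.

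For fixed $k$ the radius tends to zero, so $E\sum_{l\le k}|\gamma(X_{(l)})-\gamma(x)|\to0$. Hence $(\kappa_{(1)},\dots,\kappa_{(k)})$ converges in law to $k$ steps of a simple random walk with drift $\gamma(x)$. The probability that this walk stays positive for $k$ steps decreases to $\gamma(x)$ as $k\to\infty$, by the ballot theorem or the gambler's ruin formula [9]. This gives $\limsup_n P\{\hat h_{\rm bal}(x)=1\}\le\gamma(x)$.

For the reverse inequality, suppose $\gamma(x)>0$. Since $\gamma\ge0$, its averages over all balls centred at $x$ are at least some $a>0$. By Hoeffding's inequality, the $l$th partial sum is nonpositive with probability at most $e^{-la^2/2}$. The sum of these bounds over $l>k$ tends to zero as $k\to\infty$, uniformly in $n$. This proves the limit. The remaining claims follow by dominated convergence. ∎

The first lemma concerns a single sequence of coins.

**Lemma 1.** *Let $K\ge1$, $\gamma\in[0,1]$ and $g=m(\gamma)$. Let $T_1,\dots,T_K\in\{-B,B\}$ be independent, with $p_l=P(T_l=B)\in[1/4,3/4]$. Suppose $b_k=\max_{l\le k}|ET_l-\gamma|\le c_0k^{-1/2}$ for all $k\le K$. Define $\tau$ and $w$ by (3.2). Then*

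- *(a) $P(\tau\ge k)\lesssim e^{-ckg^2}$;*
- *(b) $|Ew-\gamma|\lesssim Eb_\tau+K^{-1/2}e^{-cKg^2}$;*
- *(c) $\|w-\gamma\|_4\lesssim g+K^{-1/2}$.*

*Proof.* Put $S_k=k\bar T_k$. For each real $a$, the process $\exp\{a(S_l-ES_l)-a^2B^2l/2\}$ is a supermartingale. Ville's inequality with $a=\pm t/B^2$ gives
$$P\Big(\max_{k\le l\le K}|\bar T_l-E\bar T_l|\ge t\Big)\le2e^{-kt^2/(2B^2)}.$$
Since $|E\bar T_l-\gamma|\le c_0k^{-1/2}$ for $l\ge k$, it follows that
$$P\Big(\max_{k\le l\le K}|\bar T_l-\gamma|\ge t\Big)\lesssim e^{-ckt^2},\qquad \Big\|\max_{k\le l\le K}|\bar T_l-\gamma|\Big\|_8\lesssim k^{-1/2}. \tag{A.1}$$

(a) The claim is trivial if $kg^2<4t_0^2$. Otherwise $\tau\ge k$ implies $m(\bar T_\tau)\le g/2$. As $m$ is 1-Lipschitz, this forces $|\bar T_\tau-\gamma|\ge g/2$, and (A.1) applies.

(b) If $\tau<K$, then
$$|\bar T_\tau-\bar T_{\tau+1}|\le\frac{2B}{\tau+1}\le\frac{t_0}{\sqrt{\tau+1}}<m(\bar T_{\tau+1}),$$
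so $\bar T_\tau\in[0,1]$. Truncation can therefore occur only when $\tau=K$. By (A.1) and Cauchy–Schwarz,
$$E|w-\bar T_\tau|\le E\big[|\bar T_K-\gamma|\,1\{|\bar T_K-\gamma|\ge g\}\big]\lesssim K^{-1/2}e^{-cKg^2}.$$

Next we bound the effect of the coins having different means. For $2\le l\le k$, the conditional odds of $(T_1,T_l)=(B,-B)$ against $(-B,B)$, given $S_k$, are $p_1(1-p_l):p_l(1-p_1)$. Thus
$$|E(T_1-T_l\mid S_k)|\le\frac{2B|p_1-p_l|}{p_1(1-p_l)+p_l(1-p_1)}\le\frac{2b_k}{3/8}\le 6b_k .$$
Averaging over $l\le k$ gives $|E(T_1\mid S_k)-\bar T_k|\le6b_k$. The event $\{\tau=k\}$ is determined by $(S_k,T_{k+1},\dots,T_K)$, so
$$|ET_1-E\bar T_\tau|=\Big|\sum_kE\big[1(\tau=k)\{E(T_1\mid S_k)-\bar T_k\}\big]\Big|\le6Eb_\tau .$$
Finally, $|ET_1-\gamma|=b_1\le Eb_\tau$.

(c) Note that $|w-\gamma|\le|\bar T_\tau-\gamma|$. Let $2^u$ be the largest power of two not exceeding $\min(K,g^{-2})$. By (A.1), the event $\tau\ge2^u$ contributes $O(4^{-u})$ to the fourth moment.

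Now suppose $2^{v-1}\le\tau<2^v$ with $1\le v\le u$, and put $N=u-v+1$. Assume $\gamma\le1/2$. For $v\le l\le u$ we have $\bar T_{2^l}>t_02^{-l/2}$ and $E\bar T_{2^l}\le(1+c_0)2^{-l/2}$. Hence
$$\sum_{l=v}^u2^{l/2}(\bar T_{2^l}-E\bar T_{2^l})\ge6BN .$$
If $\gamma>1/2$, the same inequality holds for the negative of this sum.

The sum is a linear combination of the centred coins. Its squared coefficients add to $\sum_{l,l'=v}^u2^{-|l-l'|/2}\le6N$, so by Hoeffding's inequality the event has probability at most $e^{-3N}$. By (A.1) and Cauchy–Schwarz, it contributes at most a constant times
$$4^{-v}e^{-3N/2}\le4^{-u}(4e^{-3/2})^N$$
to the fourth moment. These terms are summable because $4<e^{3/2}$. The result follows from $2^{-u/2}\lesssim g+K^{-1/2}$. ∎

The second lemma accounts for the random design and for the sharing of observations between subjects.

**Lemma 2.** *For $P\in\mathcal P(s,\alpha)$, the probabilities (3.2) satisfy*

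- *(a) $E|E(w_i\mid\mathcal D)-\gamma(X_i)|\lesssim\beta_n$;*
- *(b) $\big\|P_n[f\{w-E(w\mid\mathcal D)\}]\big\|_2\lesssim n^{-1/2}\|f\|_4\sum_{j=1}^Jk_j^{-\alpha/8}$ for bounded $f$.*

*Proof.* Assumption 3 gives
$$Ee^{-ckg(X)^2}=\int_0^\infty P\{g(X)\le\sqrt{t/(ck)}\}\,e^{-t}dt\lesssim k^{-\alpha/2}. \tag{A.2}$$

Fix $i$, condition on $X_i$, and write $g=g(X_i)$ and $\gamma=\gamma(X_i)$. Each of the $2q$ site-and-arm counts at level $j$ is binomial with mean $\gtrsim k_j$. Chernoff's inequality therefore gives $P(K_j<c_1k_j)\lesssim e^{-ck_j}$ for some $c_1>0$. This also holds for $K_0=0$, since $k_0<2^d$.

Let $\tau_j$ and $w^{(j)}$ be the results of applying (3.2) to the first $K_j$ coins. Apply Lemma 1(a) and (c) given $\mathcal D$, and then use the Chernoff bound. For $1\le j\le j'\le J$ this yields
$$P(\tau_{j'}>K_{j-1})\lesssim e^{-ck_jg^2},\qquad \|w^{(j)}-\gamma\|_4\lesssim g+k_j^{-1/2}. \tag{A.3}$$

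(a) If coin $\tau$ has level $j$, then $\tau>K_{j-1}$ and $b_\tau\lesssim\ell_j^s$. Also $k_J^{-1/2}\le\ell_J^s$. Lemma 1(b), the Chernoff bound and (A.3) now give
$$E\big[|E(w_i\mid\mathcal D)-\gamma|\ \big|\ X_i\big]\lesssim\sum_{j=1}^J\ell_j^se^{-ck_jg^2}.$$
By (A.2), the expectation of the right side is at most a constant times $n^{-s/d}\sum_jk_j^{s/d-\alpha/2}$. This is a geometric sum with $O(\log n)$ terms. Its first term has order $n^{-s/d}$, its last has order $r_n^{1+\alpha}$, and its ratio is one exactly when $\alpha=2s/d$.

(b) Let $j_*$ be the first $j\ge1$ with $k_jg^2\ge1$, or $J$ if there is none. In either case $k_{j_*}g^2\le4^d$. Write $w_i-\gamma=\sum_{j=1}^J\Delta_{ij}$, where
$$\Delta_{ij}=\begin{cases}0,&j<j_*,\\ w^{(j)}-\gamma,&j=j_*,\\ w^{(j)}-w^{(j-1)},&j>j_*.\end{cases}$$
If $\tau_j\le K_{j-1}$, then $w^{(j)}=w^{(j-1)}$. So (A.3) gives, conditionally on $X_i$,
$$\|\Delta_{ij}\|_4\lesssim g+k_j^{-1/2},\qquad P(\Delta_{ij}\ne0)\lesssim e^{-ck_jg^2}.$$
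The second bound is trivial at $j=j_*$.

Let $N_{ij}$ be the number of subjects in the level-$j$ cube containing $X_i$. Then $\|N_{ij}\|_4\lesssim k_j$, and Hölder's inequality with exponents $(4,2,4)$ gives
$$E(N_{ij}\Delta_{ij}^2\mid X_i)\lesssim(1+k_jg^2)e^{-ck_jg^2}\lesssim e^{-ck_jg^2/2}.$$

Given $\mathcal D$, the variable $\Delta_{ij}$ depends only on treatments within that cube and on the randomization of subject $i$. Sums over different level-$j$ cubes are therefore conditionally independent. Using Cauchy–Schwarz within each cube, and then (A.2),
$$E\operatorname{var}\Big\{\frac1n\sum_if(X_i)\Delta_{ij}\ \Big|\ \mathcal D\Big\}\le\frac1{n^2}\sum_iE\{f(X_i)^2N_{ij}\Delta_{ij}^2\}\lesssim\frac{\|f\|_4^2\,k_j^{-\alpha/4}}n .$$
Take square roots and sum over $j$. ∎

For the lower bounds we use the following submodel. The covariate is uniform, $Z$ is an independent fair coin, and $Y=0$. Given $X$, a subject is an always-taker with probability $1/4$, a complier with probability $\gamma(X)\in[0,1/2]$, and otherwise a never-taker. Thus $\lambda_0=1/4$, $\lambda_1=1/4+\gamma$ and $g=\gamma$.

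Fix a nonzero $C^\infty$ function $\zeta$ with $0\le\zeta\le1$ and compact support in $(0,1)^d$. Put $\zeta_1=\int\zeta$ and $\zeta_2=\int\zeta^2$, and let $\zeta_Q$ be $\zeta$ rescaled to a cube $Q$. For disjoint cubes of side $\ell$ and coefficients $|\omega_Q|\le2$, the function $\delta\sum_Q\omega_Q\zeta_Q$ has Hölder norm $O(\delta\ell^{-s})$.

The last lemma isolates the effect of nonnegativity. The true complier mass in a cube is linear in $\omega_Q$, whereas the mean of a nonnegative estimate of it is nearly log-convex.

**Lemma 3.** *In the submodel, let $\gamma=\gamma_*+\delta\sum_Q\omega_Q\zeta_Q$, where the sum is over finitely many disjoint cubes of side $\ell$. Suppose the $\omega_Q$ are independent and uniform on $\{0,1,2\}$, and independent of the possibly random $\gamma_*$. Let $\Omega$ be the event that each cube contains at most $2n\ell^d$ observations. Let $W_Q\ge0$ be bounded, possibly randomized, statistics that vanish off $\Omega$, and put $U_v=\sum_QW_Q1(\omega_Q=v)$. Then*
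$$(EU_1)^2\le\exp(32n\ell^d\delta^2)\,EU_0\,EU_2 .$$

*Proof.* Given $\gamma_*$ and the data, the posterior probability $p_{Qv}$ of $\omega_Q=v$ is proportional to $\prod_iL_{iv}$. The product is over subjects with $X_i\in Q$ and $Z_i=1$, and $L_{iv}\ge1/4$ is the Bernoulli likelihood of $A_i$.

Each $L_{iv}$ is affine in $v$, with slope at most $\delta$ in absolute value. Therefore
$$L_{i1}^2\le L_{i0}L_{i2}+\delta^2\le(1+16\delta^2)L_{i0}L_{i2}.$$
On $\Omega$ it follows that $p_{Q1}^2\le\exp(32n\ell^d\delta^2)\,p_{Q0}\,p_{Q2}$. Since $EU_v=E\sum_QW_Qp_{Qv}$, Cauchy–Schwarz completes the proof. ∎

## Appendix B. Proofs of Theorems

### Proof of Theorem 1

Write $\bar w=E(w\mid\mathcal D)$. For $\|f\|_\infty\le1$,
$$P_n(f\hat h)-E(fC)=P_n\{f(\hat h-w)\}+P_n\{f(w-\bar w)\}+P_n\{f(\bar w-\gamma)\}+(P_n-P)(f\gamma).$$
The first and last terms have mean zero and variance at most $1/n$. By Lemma 2(a), the third has mean absolute value $O(\beta_n)$. By Lemma 2(b), the second has $L_2$ norm $O(n^{-1/2})$ if $\alpha>0$. If $\alpha=0$, its norm is $O(n^{-1/2}\log n)=O(r_n)=O(\beta_n)$. This proves the risk bound.

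Subject $i$ belongs to none of its own blocks, so $\hat h_i$ and $C_i$ are independent given $X_i$. Hence
$$P(\hat h_i\ne C_i)-\mathcal E_s=E\big[\{1-2\gamma(X_i)\}\{\bar w_i-\gamma(X_i)\}\big],$$
and Lemma 2(a) applies again. ∎

### Proof of Theorem 2

*Part 2.* Put $\delta=ar_n$ for a small constant $a>0$, and let $b=\delta^{\alpha/d}/2$. Let $p=d/\alpha$ if $\alpha>0$ and $p=2s$ otherwise, so that $p>s$. Define
$$\gamma_*(x)=\delta+\frac1{4d}\sum_{l=1}^d(x_l-b)_+^p .$$
This function has bounded Hölder norm, and $\mu_*=\int\gamma_*$ is bounded away from zero. If $\alpha>0$, the set $\{\gamma_*\le t\}$ is empty for $t<\delta$. For $t\ge\delta$ its volume is at most $\{b+(4dt)^{\alpha/d}\}^d\lesssim t^\alpha$.

Divide $[0,b]^d$ into cubes of side $\ell=b/\lceil br_n^{-1/s}\rceil$. Since $\alpha s<d$, we have $r_n^{1/s}/2\le\ell\le r_n^{1/s}$ for large $n$. Use the prior of Lemma 3. Every resulting $\gamma$ lies between $\gamma_*$ and $1/2$ and has bounded Hölder norm, so the corresponding distribution is in $\mathcal P(s,\alpha)$. Moreover $n\ell^d\delta^2\le a^2$. The event $\Omega$ is independent of $\omega$, and $P(\Omega)\to1$ because $n\ell^d$ grows as a power of $n$.

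Let $F_v$ be the union of the cubes with $\omega_Q=v$, and let $\nu_\omega$ be the law of $X$ given $C=1$. Put $\sigma=\delta b^d/(3\mu_*)\asymp r_n^{1+\alpha}$. The strength is $\mu_*+O(\delta)$ uniformly in $\omega$, so
$$E\nu_\omega(F_v)=\sigma\{1+v\zeta_1+o(1)\}.$$

Suppose the worst-case risk of $\hat\nu$ is at most $a\sigma$. Taking $W_Q=\hat\nu(Q)1_\Omega$, we get $|EU_v/\sigma-(1+v\zeta_1)|\le a+o(1)$. For $2a<1$ and large $n$, Lemma 3 then gives
$$(1+\zeta_1-2a)^2\le e^{32a^2}(1+2a)(1+2\zeta_1+2a).$$
This is false for small $a$, since $(1+\zeta_1)^2>1+2\zeta_1$. Hence the risk exceeds $a\sigma$.

*Part 1.* We bound the three terms separately. For $n^{-1/2}$, take $f=1$ and compare $\gamma\equiv1/4$ with $\gamma\equiv1/4+n^{-1/2}$. The Kullback–Leibler divergence between the two samples is bounded, so Le Cam's two-point argument applies. If $\alpha\ge d/(2s)$, then $r_n^{1+\alpha}\le n^{-1/2}$. Otherwise the term $r_n^{1+\alpha}$ follows from part 2 and (2.1).

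It remains to obtain $n^{-s/d}$. Divide $[0,1]^d$ into cubes of side $\ell=1/\lceil(2n)^{1/d}\rceil$, so that $n\ell^d\le1/2$. Let $\delta=a\ell^s$ with $a\le1/8$ small. For independent uniform signs $\omega_Q$, put
$$f_\omega=\sum_Q\omega_Q\zeta_Q,\qquad\gamma=1/4+\delta f_\omega .$$
These distributions belong to the model, since $g\ge1/8$. The prior mean of the target $\int f_\omega\gamma$ is $\delta\zeta_2$.

Let $\bar\omega_Q$ be the posterior mean of $\omega_Q$. Given $\mathcal D$, it has mean zero. Its mean absolute value is the total variation distance between the laws of the treatments in $Q$ under the two signs, which is at most $2\delta\sum_lZ_l\zeta_Q(X_l)$. Therefore
$$E\{(\bar\omega_Q)_+\mid\mathcal D\}\le\delta\sum_lZ_l\zeta_Q(X_l).$$
Using $0\le\hat h_i\le1$, and separating the terms with $l=i$,
$$E\,P_n(f_\omega\hat h)\le\frac1n\sum_{i,Q}E\{\zeta_Q(X_i)(\bar\omega_Q)_+\}\le\frac\delta2(\zeta_2+n\ell^d\zeta_1^2)\le\frac34\delta\zeta_2 .$$
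So for some $\omega$ the absolute bias at $f_\omega$ is at least $\delta\zeta_2/4\asymp n^{-s/d}$. ∎

### Proof of Theorem 3

Fix $\gamma_0\in C^\infty$ with $0\le\gamma_0\le1/4$, vanishing on $[0,1/2]^d$, and with $\mu_0=\int\gamma_0>0$. Choose disjoint cubes $H_1,H_2,\ldots\subset[0,1/2]^d$.

For an increasing sequence $n_k$, put $\delta_k=n_k^{-1/2}\log^2n_k$. Divide $H_k$ into equal cubes whose side $\ell_k$ is between $\tfrac12(\log n_k)^{-4/d}$ and $(\log n_k)^{-4/d}$. Then $n_k\ell_k^d\delta_k^2\le1$. With all $\omega_Q$ independent and uniform on $\{0,1,2\}$, set
$$\gamma=\gamma_0+\sum_k\delta_k\sum_{Q\subset H_k}\omega_Q\zeta_Q .$$
Take $n_k$ large enough that:

- the $k$th summand and its derivatives up to order $k$ are bounded by $2^{-k-2}$;
- $H_k$ contains at least $k$ cubes, and $|H_k|\log n_k\ge k$;
- the event $\Omega_k$ of Lemma 3, at sample size $n_k$, has probability at least $1-1/k$.

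Every such $\gamma$ is infinitely differentiable, with values in $[0,1/2]$.

Put $\sigma_k=|H_k|\delta_k$, and let $F_{kv}$ be the union of the cubes in $H_k$ with $\omega_Q=v$. The complier law satisfies $\nu_\omega(F_{k0})=0$ and $\nu_\omega(H_k)\le2\sigma_k/\mu_0$. By the law of large numbers, $\nu_\omega(F_{k1})\ge\zeta_1\sigma_k/4$ with prior probability tending to one.

Suppose that $(\hat\nu_{n_k}-\nu_\omega)(F_{kv})/\sigma_k\to0$ in probability for each $v$, under the joint law of $\omega$ and the data. Apply Lemma 3 with
$$W_Q=\sigma_k^{-1}\hat\nu_{n_k}(Q)\,1\{\Omega_k,\ \hat\nu_{n_k}(H_k)\le3\sigma_k/\mu_0\}.$$
The indicator tends to one in probability, and $U_v\le3/\mu_0$. Hence $EU_0\to0$, $EU_2$ is bounded, and $\liminf EU_1\ge\zeta_1/4$. This contradicts the lemma. So there exist $v$ and $a>0$ such that, for infinitely many $k$,
$$P\{|(\hat\nu_{n_k}-\nu_\omega)(F_{kv})|>2a\sigma_k\}\ge2a .$$

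To obtain a single set, take independent fair bits $\xi_k$ and let $F=\bigcup_{k:\xi_k=1}F_{kv}$. Flipping $\xi_k$ changes the error on $F$ by the error on $F_{kv}$. Thus the absolute error on $F$ exceeds $a\sigma_k$ with joint probability at least $a$, for infinitely many $k$.

By the reverse Fatou lemma, there is a fixed $(\omega,\xi)$ for which the corresponding sampling probabilities have limit superior at least $a$. Finally, $a\sigma_k\ge ak\,n_k^{-1/2}\log n_k$, which gives the claim. ∎

### Proof of Theorem 4

Assume $\|f\|_\infty\le1$, and write $\|\cdot\|$ for the $L_2(P)$ norm.

*Pilot.* Hölder continuity, Hoeffding's and Chernoff's inequalities, and a union bound give $\|\tilde\gamma-\gamma\|_\infty=O_P(n^{-c})$. So with probability tending to one,
$$\{g>3/\log n\}\subset G\subset\{g>1/\log n\}.$$
We condition on a pilot sample with this property. Then $P(G^c)\le M(3/\log n)^\alpha\to0$. Since $n_0=o(\sqrt n)$, we may discard the pilot and let $P_n$ refer to the remaining subjects.

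*Outside $G$.* The hypotheses imply $\beta_n=o(n^{-1/2})$, and $\|f1_{G^c}\|_4\to0$. Lemma 2 therefore gives $P_n\{f1_{G^c}(w-\gamma)\}=o_P(n^{-1/2})$. The term $P_n\{f1_{G^c}(\phi-\gamma)\}$ has mean zero and variance $o(1/n)$. Hence
$$P_n\{f1_{G^c}(w-\phi)\}=o_P(n^{-1/2}). \tag{B.1}$$

*Inside $G$.* This step adapts the usual argument for series estimators [19]. Let $\mathcal S$ be the space of piecewise polynomials on the grid, so that $\dim\mathcal S\asymp\ell^{-d}=o(n)$.

In each cube and arm, consider the Gram matrix of the rescaled monomials, divided by $n\ell^d$. By Assumption 1, the eigenvalues of its expectation are bounded above and away from zero. As $n\ell^d$ grows polynomially, Bernstein's inequality and a union bound show that the same holds for all the empirical matrices, on a $\mathcal D$-measurable event of probability tending to one. On this event,
$$P_n\{1(Z=z)u^2\}\asymp\|u\|^2\quad\text{for all }u\in\mathcal S. \tag{B.2}$$
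Also, $\hat\lambda_z(x)$ is a linear smoother that reproduces polynomials and has $O(n\ell^d)$ weights, each of size $O\{1/(n\ell^d)\}$. Taylor's theorem, and Hoeffding's inequality applied to the fitted coefficients, give
$$\|E(\hat\lambda_z\mid\mathcal D)-\lambda_z\|_\infty\lesssim\ell^s=o(n^{-1/2}),\qquad\|\hat\lambda_z-\lambda_z\|_\infty=o_P(1/\log n).$$
In particular, with probability tending to one there is no truncation on $G$.

Put $f_G=f1_G$. Define $\hat v\in\mathcal S$ by $P_n\{1(Z=z)\hat vu\}=P_n(f_Gu)$ for all $u\in\mathcal S$. This function is $\mathcal D$-measurable, and the normal equations give
$$P_n\big[f_G\{\hat\lambda_z-E(\hat\lambda_z\mid\mathcal D)\}\big]=P_n\{1(Z=z)\hat v\,(A-\lambda_z)\}. \tag{B.3}$$

Let $v_0$ be the cubewise average of $f/\pi_z$. It is bounded, and $\|v_0-f_G/\pi_z\|\to0$. For $u=\hat v-v_0$, (B.2) gives
$$\|u\|^2\lesssim P_n[\{f_G-1(Z=z)v_0\}u]\le\|u\|\Big\{\|f_G-\pi_zv_0\|+O_P\big(\sqrt{\dim\mathcal S/n}\big)\Big\}.$$
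The last step splits $P_n$ as $P+(P_n-P)$ and expands $u$ in an orthonormal basis of $\mathcal S$. Thus $\|u\|=o_P(1)$.

By (B.2) and Markov's inequality, $P_n\{1(Z=z)(\hat v-f_G/\pi_z)^2\}=o_P(1)$. Chebyshev's inequality given $\mathcal D$ now lets us replace $\hat v$ by $f_G/\pi_z$ in (B.3), with error $o_P(n^{-1/2})$. Differencing the two arms yields
$$P_n\{f_G(w-\phi)\}=o_P(n^{-1/2}). \tag{B.4}$$

*Rounding.* Condition on the data and on $w$. Let $e_i$ be $f(X_i)$ minus the average of $f$ over the grid cube containing $X_i$. Cubewise averages converge in $L_2$, so $\sum_ie_i^2=o_P(n)$.

During rounding, each coordinate is a martingale in $[0,1]$, and so its expected quadratic variation is at most $1/4$. A pairwise step changes $\sum_if(X_i)w_i$ by $(e_i-e_{i'})\xi$, whose square is at most $2(e_i^2+e_{i'}^2)\xi^2$. There are at most $\ell^{-d}$ final draws. By orthogonality of martingale increments,
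$$E\Big[\Big\{\sum_if(X_i)(\hat h_i-w_i)\Big\}^2\ \Big|\ \text{data},w\Big]\le\frac12\sum_ie_i^2+\ell^{-d}=o_P(n).$$
Together with (B.1) and (B.4), this proves $P_n(f\hat h)=P_n(f\phi)+o_P(n^{-1/2})$.

Apply this expansion to $f-\theta(f)$ and to the constant function. It gives
$$\hat\theta(f)-\theta(f)=\mu^{-1}P_n[\{f-\theta(f)\}\phi]+o_P(n^{-1/2}),$$
and the central limit theorem completes the proof. ∎
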